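\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Distributed Adaptive Estimation under Source Disturbances:\\
Counterexamples to Two ISS Bounds and\\ Short Proofs of Corrected Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine the input-to-state stability (ISS) bounds that Wafi, Montazeri Hedesh, and Siami state for adaptive observers on directed sensor networks. Both bounds are false as stated, so no proof at full strength exists. For a stable scalar source and exact initial estimates, an arbitrarily small input and disturbance can make the estimation error unbounded. This happens in continuous time, and in discrete time when the update uses the measured residual. The discrete-time bound also fails without any disturbance if the source is unstable. We then derive corrected statements from one energy inequality per time scale, keeping the original assumptions on the graph and the coupling operators. In continuous time, the original law satisfies the bound in root mean square. It satisfies the bound pointwise once a dead zone matched to a known disturbance level is added, provided the input is bounded. In discrete time, the same kind of dead zone gives the pointwise bound, provided the input and the source state are bounded. Without disturbances, both dead-zone laws reduce to the original ones.
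\end{abstract}

\section{Introduction}
A sensor network that tracks an uncertain source must learn a model of the source while it estimates the state. Wafi, Montazeri Hedesh, and Siami \cite{WHS} propose gradient laws for this task in continuous and discrete time. Their main results, Theorems~3 and~6 of \cite{WHS}, assert that the limit superior of the estimation error is at most a constant times the disturbance bound. No excitation is assumed, and the constant is to depend only on the graph and a Lyapunov pair. Later papers on related nonlinear observers \cite{WS,W} state ISS bounds under the additional hypothesis that the predictor mismatch is bounded. We make no claim about those papers.

Gradient adaptation without excitation is known to be fragile. Bounded disturbances can make the parameters drift \cite{Rohrs,Sethares,KK}, and a lack of excitation permits bursts in the error \cite{Anderson,Tsakalis}. The works closest to our counterexamples are those of Sethares et al.\ \cite{Sethares} on drift under decaying excitation and of Tsakalis \cite{Tsakalis} on bursts. A numerical instance for an adaptive observer appears in \cite{MKZ}. We use the same mechanism. What we add is an explicit realization in the setting of \cite{WHS}, where the source state is itself a regressor and cannot be chosen independently of the disturbance.

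The tools for the repair are also classical. Dead zones are due to Egardt \cite{Egardt} and Peterson and Narendra \cite{PN}. Using the distance to the dead zone in a Lyapunov function follows Slotine and Coetsee \cite{SC}. Mean-square estimates are standard in robust adaptive control \cite{IS}. Our discrete-time proof adapts the argument of Goodwin, Ramadge, and Caines \cite{GRC}. To handle unbounded sources in continuous time, we use a cross term of the kind found in Matrosov-type proofs \cite{LPPT}.

Our aim was a simpler proof of the two ISS theorems. That aim cannot be met, because the theorems are false. We prove the following instead.

\textbf{Contributions.}
\begin{enumerate}[leftmargin=*]
\item Scalar counterexamples refute both theorems, whatever constant is allowed (Theorems~\ref{thm:cfalse} and~\ref{thm:dfalse}).
\item In continuous time, the original law obeys a root-mean-square version of the bound under the original hypotheses. With a bounded input and a dead zone, the pointwise bound holds, even for unstable sources (Theorem~\ref{thm:c}).
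\item In discrete time, the pointwise bound holds for a bounded input and source state, if the update uses either a dead zone or the noise-free mismatch (Theorem~\ref{thm:d}).
\end{enumerate}
In each time scale, a single inequality covers both the disturbed and the disturbance-free case. The proofs use no invariance principle, no ISS comparison theorem, and no result of \cite{WHS}.

\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\|\cdot\|_F$ for the Frobenius norm. The notation $P\succ0$ means that $P$ is symmetric and positive definite, and then $\|y\|_P=(y^\top Py)^{1/2}$. For $r\ge0$, the dead-zone map is
\[
D_r^P(y)=\begin{cases}(1-r/\|y\|_P)\,y,&\|y\|_P>r,\\ 0,&\|y\|_P\le r.\end{cases}
\]
It is Lipschitz, $D_0^P$ is the identity, and $\|y-D_r^P(y)\|_P\le r$.

\section{Communication Network}
Node $0$ is the source, and nodes $1,\dots,m$ are sensors. Sensor $i$ gives weight $w_{ij}\ge0$ to node $j$, and a positive weight is a link from $j$ to $i$. As in \cite{WHS}, we assume throughout that $\sum_{j=0}^m w_{ij}=1$ for each sensor, and that a directed path leads from the source to each sensor. Put
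\[
\mathbb A_m=[w_{ij}]_{i,j=1}^m,\qquad \mathbb L=I_m-\mathbb A_m,\qquad \Omega=\mathbb L\otimes I_n .
\]

\begin{lemma}\label{lem:net}
The matrix $\Omega$ is invertible. Given $x_0,\dots,x_m\in\mathbb R^n$, set $z_i=\sum_{j=0}^m w_{ij}x_j$ and $e_i=x_i-z_i$. Let $\bar x,\bar z,\bar e$ stack these vectors over $i=1,\dots,m$, and let $\bar x_0=\mathbf 1_m\otimes x_0$. Then
\begin{equation}\label{eq:net}
\bar e=\Omega(\bar x-\bar x_0),\qquad \bar z=\bar x_0+(\Omega^{-1}-I)\bar e .
\end{equation}
\end{lemma}

\section{Problem Formulation}
\subsection{Problem 1: Continuous-time Source}
The source and the observers are
\begin{equation}\label{eq:csys}
\dot x_0=F_0x_0+G_0v_0+d_0,\qquad
\dot x_i=H_ix_i+(\hat F_i-H_i)z_i+\hat G_iv_0 .
\end{equation}
The matrices $F_0,G_0$ are unknown, and each $H_i$ is Hurwitz. The input $v_0(t)\in\mathbb R^p$ and the disturbance $d_0(t)\in\mathbb R^n$ are piecewise continuous, with $\|d_0(t)\|\le d^\ast$. The bound asserted in \cite[Theorem~3]{WHS} is
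\begin{equation}\label{eq:C}
\limsup_{t\to\infty}\|\bar e(t)\|\le c_{\mathrm c}\,\bar d^\ast,\qquad \bar d^\ast=\sqrt m\,d^\ast .
\end{equation}

\subsection{Problem 2: Discrete-time Source}
Here
\begin{equation}\label{eq:dsys}
x_{0,k+1}=A_0x_{0,k}+B_0u_{0,k}+\delta_{0,k},\qquad
x_{i,k+1}=S_ix_{i,k}+(\hat A_{i,k}-S_i)z_{i,k}+\hat B_{i,k}u_{0,k}.
\end{equation}
The matrices $A_0,B_0$ are unknown, each $S_i$ is Schur stable, and $\|\delta_{0,k}\|\le\delta^\ast$. The bound asserted in \cite[Theorem~6]{WHS} is
\begin{equation}\label{eq:D}
\limsup_{k\to\infty}\|\bar e_k\|\le c_{\mathrm d}\,\bar\delta^\ast,\qquad \bar\delta^\ast=\sqrt m\,\delta^\ast .
\end{equation}

\subsection{Stacked Notation}
A bar stacks a sensor signal, or repeats a source signal $m$ times. Bold letters denote block-diagonal arrangements, such as $\mathbf H=\diag\{H_i\}$ and $\mathbf F_0=I_m\otimes F_0$. In \cite{WHS}, the unknown matrices lie within known distances of nominal ones. These data do not enter the adaptive laws. In our counterexamples, the nominal matrices may be taken equal to the true ones.

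\section{Adaptive Estimation for Problem 1}
\subsection{Network Error Dynamics}
Let $\Phi=\hat{\mathbf F}-\mathbf F_0$ and $\Psi=\hat{\mathbf G}-\mathbf G_0$. Subtracting the two equations in \eqref{eq:csys} gives
\[
\dot{\bar x}-\dot{\bar x}_0=\mathbf H\bar e+\mathbf F_0(\bar z-\bar x_0)+\Phi\bar z+\Psi\bar v_0-\bar d_0 .
\]
Multiply by $\Omega$, which commutes with $\mathbf F_0$, and use \eqref{eq:net}. The result is
\begin{equation}\label{eq:cerr}
\dot{\bar e}=\mathcal H\bar e+\Omega(\Phi\bar z+\Psi\bar v_0-\bar d_0),\qquad
\mathcal H=\Omega\mathbf H+(\mathbb A_m\otimes I_n)\mathbf F_0 .
\end{equation}

\subsection{The Coupling Operator $\mathcal H$}
As in \cite{WHS}, assume that $\mathcal H$ is Hurwitz. Fix $P,Q\succ0$ with $\mathcal H^\top P+P\mathcal H\preceq-Q$, which includes the Lyapunov equation used there. Define
\[
\alpha=\tfrac12\lambda_{\min}(P^{-1}Q),\qquad \beta=\|P^{1/2}\Omega\|,\qquad
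c_{\mathrm c}=\frac{\beta}{\alpha\sqrt{\lambda_{\min}(P)}},\qquad r_\ast=\frac{\beta\bar d^\ast}{\alpha}.
\]
Then $y^\top P\mathcal Hy\le-\alpha\|y\|_P^2$ for all $y$, and $c_{\mathrm c}$ depends only on $(P,Q,\Omega)$.

\subsection{Adaptive Laws and Error Bounds}
For gains $\Gamma_\phi,\Gamma_\psi\succ0$ and a radius $r\ge0$, consider
\begin{equation}\label{eq:claw}
\dot\Phi=-\Gamma_\phi\Omega^\top Pq\,\bar z^\top,\qquad
\dot\Psi=-\Gamma_\psi\Omega^\top Pq\,\bar v_0^\top,\qquad q=D_r^P(\bar e).
\end{equation}
The law of \cite{WHS} is the case $r=0$. Our first result shows that it satisfies no bound of the form \eqref{eq:C}.

\begin{theorem}\label{thm:cfalse}
Take $m=n=p=1$, $w_{10}=1$, $F_0=H_1=-1$, $G_0=1$, $P=1$, $Q=2$, and $r=0$. For all $\Gamma_\phi,\Gamma_\psi>0$ and every $d^\ast>0$, there are smooth signals $v_0,d_0$ with $|v_0|,|d_0|\le d^\ast$ and the following property. The solution of \eqref{eq:csys} and \eqref{eq:claw} with $x_0(0)=x_1(0)=0$ and $\Phi(0)=\Psi(0)=0$ has $x_0$ bounded and $\limsup_{t\to\infty}|e_1(t)|=\infty$.
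\end{theorem}

\begin{remark}
The proof in \cite{WHS} reaches an inequality $\dot V\le-c_1\|\bar e\|^2+c_2\|\bar d_0\|^2$ and then invokes an ISS comparison. That step needs dissipation in all of $V$, but $V$ also contains the parameter errors. These can grow while $\bar e$ is small, and can later be converted into state error.
\end{remark}

The valid statements come from the function
\[
V=\|q\|_P^2+\tr(\Phi^\top\Gamma_\phi^{-1}\Phi)+\tr(\Psi^\top\Gamma_\psi^{-1}\Psi).
\]

\begin{theorem}\label{thm:c}
Let $\mathcal H$ be Hurwitz, with $P,Q$ as above. The source matrix $F_0$ need not be stable. For $0\le r\le r_\ast$, every solution of \eqref{eq:cerr}--\eqref{eq:claw} exists for all $t\ge0$. Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $r=0$, then for every input and every $T>0$,
\[
\frac1T\int_0^T\|\bar e\|^2\,dt\le(c_{\mathrm c}\bar d^\ast)^2+\frac{V(0)}{\alpha\lambda_{\min}(P)\,T}.
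\]
In particular, \eqref{eq:C} holds with $\liminf$ in place of $\limsup$.
\item If $r=r_\ast$, then $\bar e,\Phi,\Psi$ are bounded. If also $v_0$ is bounded, then \eqref{eq:C} holds.
\end{enumerate}
\end{theorem}

When $d^\ast=0$, we have $r_\ast=0$. Part~(b) then gives $\bar e\to0$ for the original law and any bounded input, which is the convergence claim of \cite[Theorem~2]{WHS} for such inputs. By \eqref{eq:net}, the estimates $x_i$ are bounded exactly when $x_0$ is.

\begin{remark}\label{rem:input}
The hypothesis on $v_0$ cannot simply be dropped, even for $d^\ast=0$. Take the data of Theorem~\ref{thm:cfalse}, but with $G_0=0$, unit gains, and $x_0=d_0=\Phi=0$. Choose a smooth $e$ with $|e|\le\frac12$ and $\int_0^\infty e^2\le\frac14$ that does not tend to zero. Set $\Psi=(1-e^2-2\int_0^te^2)^{1/2}\ge\frac12$ and $v_0=(\dot e+e)/\Psi$. Then $\dot e=-e+\Psi v_0$ and $\dot\Psi=-ev_0$, so this is a solution.
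\end{remark}

\begin{remark}\label{rem:block}
As in \cite{WHS}, the right-hand sides of \eqref{eq:claw} are full matrices. Theorem~\ref{thm:c} also holds if the gains and initial estimates are block diagonal and only the diagonal blocks of \eqref{eq:claw} are kept. For $m=1$ the two versions coincide, so Theorem~\ref{thm:cfalse} applies to both.
\end{remark}

\section{Adaptive Estimation for Problem 2}
\subsection{Network Error Dynamics}
Let $\Xi_{i,k}=[\hat A_{i,k}-A_0,\ \hat B_{i,k}-B_0]$ and $\eta_{i,k}=[z_{i,k}^\top,\ u_{0,k}^\top]^\top$. Let $\bar b_k$ stack the vectors $b_{i,k}=\Xi_{i,k}\eta_{i,k}-\delta_{0,k}$. The computation leading to \eqref{eq:cerr} now gives
\begin{equation}\label{eq:derr}
\bar e_{k+1}=\mathcal S\bar e_k+\Omega\bar b_k,\qquad
\mathcal S=\Omega\mathbf S+(\mathbb A_m\otimes I_n)\mathbf A_0 .
\end{equation}

\subsection{The Coupling Operator $\mathcal S$}
As in \cite{WHS}, assume that $\mathcal S$ is Schur stable. In this section, fix $P,Q\succ0$ with $\mathcal S^\top P\mathcal S-P\preceq-Q$, and define
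\[
\kappa=\sqrt{1-\lambda_{\min}(P^{-1}Q)}<1,\qquad \beta=\|P^{1/2}\Omega\|,\qquad
c_{\mathrm d}=\frac{\beta}{(1-\kappa)\sqrt{\lambda_{\min}(P)}} .
\]
Then $\|\mathcal Sy\|_P\le\kappa\|y\|_P$ for all $y$.

\subsection{Normalized Laws and Error Bounds}
For $0<\gamma<2$, $\varphi>0$, and $r\ge0$, consider
\begin{equation}\label{eq:dlaw}
\Xi_{i,k+1}=\Xi_{i,k}-\gamma\,\frac{q_{i,k}\eta_{i,k}^\top}{N_{i,k}},\qquad
q_{i,k}=D_r^I(\epsilon_{i,k+1}),\qquad N_{i,k}=\max\{\varphi,\|\eta_{i,k}\|^2\}.
\end{equation}
The law of \cite{WHS} is again the case $r=0$. That paper defines $\epsilon$ by two expressions that agree only when $\delta_0=0$. We treat both, by writing $\epsilon_{i,k+1}=\Xi_{i,k}\eta_{i,k}-\nu_k$:
\begin{itemize}[leftmargin=*]
\item the \emph{measured residual} has $\nu_k=\delta_{0,k}$, so that $\bar\epsilon_{k+1}=\Omega^{-1}(\bar e_{k+1}-\mathcal S\bar e_k)$;
\item the \emph{noise-free mismatch} has $\nu_k=0$.
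\end{itemize}
The second requires the true parameters or the disturbance. The first involves $A_0$ through $\mathcal S$, unless $\mathbb A_m=0$. We analyze the recursions as given and do not address their implementation.

\begin{theorem}\label{thm:dfalse}
Take $m=n=p=1$, $w_{10}=1$, $S_1=0$, $B_0=1$, and $r=0$, so that $\mathcal S=0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $A_0=0$, and use the measured residual. For all $\gamma\in(0,2)$, $\varphi>0$, and $\delta^\ast>0$, there are sequences with $|u_{0,k}|,|\delta_{0,k}|\le\delta^\ast$ and the following property. The solution with $x_{0,0}=x_{1,0}=0$ and $\Xi_{1,0}=0$ has $x_{0,k}$ bounded and $\limsup_k|e_{1,k}|=\infty$.
\item Let $A_0=4$, $\gamma=\frac12$, $\varphi\le1$, and $u_0=\delta_0=0$. Under either definition of $\epsilon$, the solution with $x_{0,0}=1$ and $\Xi_{1,0}=[1,\ 0]$ has $e_{1,k+1}=2^k$.
\end{enumerate}
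\end{theorem}

Thus \cite[Theorem~6]{WHS} fails under both definitions. Part~(b) also refutes the disturbance-free \cite[Theorem~5]{WHS}, whose proof uses a bound on the regressors that is not among its hypotheses. Excluding the two obstructions above is enough to recover the bound.

\begin{theorem}\label{thm:d}
Let $\mathcal S$ be Schur stable, with $P,Q$ as above, and let $x_{0,k}$ and $u_{0,k}$ be bounded. Apply \eqref{eq:dlaw} with either
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the measured residual and $r=\delta^\ast$, or
\item the noise-free mismatch and $r=0$.
\end{enumerate}
Then all signals are bounded and \eqref{eq:D} holds. In particular, the original law gives $\bar e_k\to0$ when $\delta^\ast=0$.
\end{theorem}

\section{Numerical Examples}
The constants can be evaluated by hand for the star network of \cite{WHS}. There $\Omega=I$, $H_i=-2I$, and $S_i=\frac12I$. Take $P=I$, a stable source, a bounded input, zero initial state and parameter errors, and a constant disturbance of the largest allowed norm.

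In continuous time, $Q=4I$ gives $c_{\mathrm c}=\frac12$. With $r=r_\ast$, the error $\bar e(t)=-\frac12(1-\exp(-2t))\bar d_0$ never leaves the dead zone, so no adaptation occurs. In discrete time, $Q=\frac34I$ gives $c_{\mathrm d}=2$. Again no adaptation occurs in Theorem~\ref{thm:d}, and $\bar e_k=-2(1-2^{-k})\bar\delta_0$. Hence the bounds of Theorems~\ref{thm:c}(b) and~\ref{thm:d} are attained on this network.

\section{Conclusion and Future Work}
The ISS theorems of \cite{WHS} do not hold as stated. For the original continuous-time law, the bound survives in root mean square. The pointwise bounds hold after adding dead zones, for bounded inputs and, in discrete time, bounded sources. This repair is weaker than ISS, because the dead zone is tuned to a known disturbance level and the bound does not shrink when the actual disturbance is smaller. It remains to remove that tuning, and to find updates that use only local data on general directed graphs.

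\begin{thebibliography}{99}
\bibitem{WHS} M.~K. Wafi, H. Montazeri Hedesh, and M. Siami, ``Distributed adaptive estimation with ISS guarantees for sensor networks with partially unknown source dynamics,'' arXiv:2511.07646, 2025.
\bibitem{WS} M.~K. Wafi and M. Siami, ``Distributed adaptive estimation of unknown nonlinear systems without input sharing,'' arXiv:2607.16510, 2026.
\bibitem{W} M.~K. Wafi, ``Input-to-state stability in distributed adaptive identification of nonlinear systems without input sharing,'' arXiv:2611.21483, 2026.
\bibitem{Rohrs} C.~E. Rohrs, L. Valavani, M. Athans, and G. Stein, ``Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics,'' \emph{IEEE Trans. Automat. Control}, vol.~30, no.~9, 1985.
\bibitem{Sethares} W.~A. Sethares, D.~A. Lawrence, C.~R. Johnson, Jr., and R.~R. Bitmead, ``Parameter drift in LMS adaptive filters,'' \emph{IEEE Trans. Acoust. Speech Signal Process.}, vol.~34, no.~4, 1986.
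\bibitem{KK} I. Karafyllis and M. Krstic, ``Global stability notions to enhance the rigor and robustness of adaptive control,'' arXiv:2410.16691, 2024.
\bibitem{Anderson} B.~D.~O. Anderson, ``Adaptive systems, lack of persistency of excitation and bursting phenomena,'' \emph{Automatica}, vol.~21, no.~3, 1985.
\bibitem{Tsakalis} K.~S. Tsakalis, ``Bursting scenaria in adaptive algorithms: Performance limitations and some remedies,'' \emph{Kybernetika}, vol.~33, no.~1, pp.~17--40, 1997.
\bibitem{MKZ} S. Muntwiler, J. K\"ohler, and M.~N. Zeilinger, ``MHE under parametric uncertainty -- Robust state estimation without informative data,'' arXiv:2312.14049, 2023.
\bibitem{Egardt} B. Egardt, \emph{Stability of Adaptive Controllers}. Springer, 1979.
\bibitem{PN} B.~B. Peterson and K.~S. Narendra, ``Bounded error adaptive control,'' \emph{IEEE Trans. Automat. Control}, vol.~27, no.~6, 1982.
\bibitem{SC} J.-J.~E. Slotine and J.~A. Coetsee, ``Adaptive sliding controller synthesis for non-linear systems,'' \emph{Int. J. Control}, vol.~43, no.~6, 1986.
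\bibitem{IS} P.~A. Ioannou and J. Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.
\bibitem{GRC} G.~C. Goodwin, P.~J. Ramadge, and P.~E. Caines, ``Discrete-time multivariable adaptive control,'' \emph{IEEE Trans. Automat. Control}, vol.~25, no.~3, 1980.
\bibitem{LPPT} A. Lor\'ia, E. Panteley, D. Popovi\'c, and A.~R. Teel, ``A nested Matrosov theorem and persistency of excitation for uniform convergence in stable nonautonomous systems,'' \emph{IEEE Trans. Automat. Control}, vol.~50, no.~2, 2005.
\end{thebibliography}

\appendix
\section{Proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:net}:}
Suppose that $y=\mathbb A_my$ with $y\ne0$, and let $i$ maximize $|y_i|$. Then
\[
|y_i|\le\sum_{j\ge1}w_{ij}|y_j|\le(1-w_{i0})|y_i| .
\]
So $w_{i0}=0$, and every in-neighbor of $i$ is also a maximizer. Following a path from the source to $i$ backwards gives a contradiction. Hence $\mathbb L$ and $\Omega$ are invertible.

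Since the weights sum to one, $e_i=(x_i-x_0)-\sum_{j\ge1}w_{ij}(x_j-x_0)$. This is the first identity in \eqref{eq:net}. The second follows from $\bar z=\bar x-\bar e$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:cfalse}:}
Write $e=e_1$, $\hat G=1+\Psi$, and $g=\dot x_0+x_0$. Since $z_1=x_0$, the closed loop is equivalent to
\begin{equation}\label{eq:scalar}
v_0+d_0=g,\qquad \dot e+e+g=\Phi x_0+\hat Gv_0,\qquad
\dot\Phi=-\Gamma_\phi ex_0,\qquad \dot{\hat G}=-\Gamma_\psi ev_0 .
\end{equation}
We prescribe $x_0$ and $e$, and solve for the other signals.

Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[-\frac12,\frac12]$, with $\chi(0)=1$. For $0<a\le1$, put
\[
h(t)=\chi(t)+\sum_{j\ge1}j\,\chi(t-2^j),\qquad x_0=2a\sin t,\qquad e=a(h-\cos t).
\]
Then $x_0(0)=e(0)=0$ and $e(2^j)\ge a(j-1)\to\infty$. Define
\[
\Phi=-\Gamma_\phi\int_0^tex_0,\qquad
R=1-\Gamma_\psi\Bigl(e^2+\Gamma_\phi^{-1}\Phi^2+2\int_0^te(e+g)\Bigr).
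\]

We claim that $R$ is positive for small $a$. In the estimates below, the implied constants do not depend on $a$ or $t$. Let $\ell=(1+t)^{1/4}$ and $\Theta=1+\Gamma_\psi a^2t$. Since $a^2\ell^4=O(\Theta)$, we have
\begin{equation}\label{eq:scale}
a\ell=O(a^{1/2}\Theta^{1/4}).
\end{equation}
Up to time $t$, the function $h$ has $O(\log(2+t))$ bumps, each of height $O(\log(2+t))$. So $h$, $\dot h$, $\int_0^th$, and $\int_0^th^2$ are all $O(\ell)$. It follows that $e,\dot e=O(a\ell)$ and $\Phi=O(a^2\ell)$. Also $g=2a(\cos t+\sin t)$, which gives
\[
e(e+g)=a^2\bigl(h^2+2h\sin t-\cos^2t-\sin2t\bigr),\qquad
-2\int_0^te(e+g)=a^2t+O(a^2\ell).
\]
Therefore $R=\Theta+O(a^2\ell^2)=\Theta+O(a\Theta^{1/2})$. For small $a$, this yields $R\ge\Theta/2$ at all times.

Now set
\[
\hat G=\sqrt R,\qquad v_0=\frac{\dot e+e+g-\Phi x_0}{\hat G},\qquad d_0=g-v_0 .
\]
These functions are smooth, and $\Phi(0)=0$, $\hat G(0)=1$. The first three equations in \eqref{eq:scalar} hold by definition. The fourth follows from
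\[
\hat G\dot{\hat G}=\tfrac12\dot R=-\Gamma_\psi e\,(\dot e-\Phi x_0+e+g)=-\Gamma_\psi e\,\hat Gv_0 .
\]
By uniqueness, we have constructed the solution for the signals $v_0,d_0$. Finally, \eqref{eq:scale} gives $v_0=O(a\ell\,\Theta^{-1/2})=O(\sqrt a)$, and so $d_0=O(\sqrt a)$. For small $a$, both are bounded by $d^\ast$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:c}:}

\emph{Step 1: the energy inequality.}
Put $s=\|q\|_P=\max\{\|\bar e\|_P-r,0\}$. As a function of $\bar e$, the square $s^2$ is $C^1$ with gradient $2Pq$. By \eqref{eq:claw}, the two trace terms of $V$ have total derivative $-2q^\top P\Omega(\Phi\bar z+\Psi\bar v_0)$. This cancels the matching term from \eqref{eq:cerr}. When $q\ne0$, we have $q=s\bar e/\|\bar e\|_P$ and $\|\bar e\|_P=s+r$. Hence, almost everywhere,
\begin{equation}\label{eq:energy}
\dot V=2q^\top P(\mathcal H\bar e-\Omega\bar d_0)
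\le-2\alpha s(s+r)+2\alpha r_\ast s
\le-\alpha s^2+\alpha(r_\ast-r)^2 .
\end{equation}
Integration gives
\begin{equation}\label{eq:int}
V(T)+\alpha\int_0^Ts^2\,dt\le V(0)+\alpha(r_\ast-r)^2\,T .
\end{equation}
The vector field is locally Lipschitz in $(\bar e,\Phi,\Psi)$, and $V$ is radially unbounded in these variables. So solutions exist for all time. For $r=0$, we have $s^2\ge\lambda_{\min}(P)\|\bar e\|^2$, and \eqref{eq:int} proves~(a). For $r=r_\ast$, it shows that $\bar e,\Phi,\Psi$ are bounded and that $\int_0^\infty s^2<\infty$.

Now let $r=r_\ast$ and let $v_0$ be bounded. It remains to prove $s\to0$, since this gives $\limsup\|\bar e\|_P\le r_\ast$ and hence \eqref{eq:C}. We use an elementary fact. If $f\ge0$ is $L$-Lipschitz on $[t,t+1]$, then
\begin{equation}\label{eq:lip}
f(t)\le L\tau+\frac1\tau\int_t^{t+1}f\qquad(0<\tau\le1).
\end{equation}

\emph{Step 2: bounded sources.}
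If $x_0$ is bounded, then $\dot{\bar e}$ is bounded by \eqref{eq:net} and \eqref{eq:cerr}. So $s^2$ is Lipschitz and integrable, and \eqref{eq:lip} gives $s\to0$. This completes the proof for bounded sources.

\emph{Step 3: general sources.}
Let $\rho=(1+\|\bar x_0\|^2)^{1/2}$. Because $v_0$ and $d_0$ are bounded, $\dot{\bar x}_0=O(\rho)$ and $\dot\rho=O(\rho)$. Take any sequence $t_j\to\infty$. It suffices to show that $s(t_j)\to0$ along a subsequence. On $I_j=[t_j,t_j+1]$, the ratio $\rho/\rho(t_j)$ lies between two fixed positive constants. If $\rho(t_j)$ has a bounded subsequence, the argument of Step~2 applies on the corresponding intervals. So assume $\rho(t_j)\to\infty$.

Put $\xi=\bar x_0/\rho$ and $\zeta=\Phi\xi$. Then $\xi,\dot\xi,\zeta$ are bounded. By \eqref{eq:net}, $\bar z=\rho\xi+O(1)$ and $\bar z^\top\xi=\rho+O(1)$. Equations \eqref{eq:cerr} and \eqref{eq:claw} therefore give
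\begin{equation}\label{eq:osc}
\dot{\bar e}=\rho\,\Omega\zeta+O(1),\qquad
\dot\zeta=-\rho\,\Gamma_\phi\Omega^\top Pq+O(1).
\end{equation}
In the derivative of $E=s^2+\zeta^\top\Gamma_\phi^{-1}\zeta$, the terms of order $\rho$ cancel. Thus $E$ is Lipschitz on $[0,\infty)$. Also, by \eqref{eq:osc},
\[
\frac{d}{dt}\,\frac{\bar e^\top\Omega\zeta}{\rho}=\|\Omega\zeta\|^2+O(s)+O(1/\rho).
\]
Integrating over $I_j$ gives
\[
\int_{I_j}\|\Omega\zeta\|^2=O\Bigl(\int_{I_j}s\Bigr)+O\bigl(1/\rho(t_j)\bigr)\to0,
\]
because $s$ is square integrable. Since $\Omega$ is invertible, $\int_{I_j}E\to0$. Now \eqref{eq:lip} yields $s(t_j)^2\le E(t_j)\to0$.

\emph{The variant in Remark~\ref{rem:block}.}
The matrices $\Gamma_\phi^{-1}\Phi$ and $\Gamma_\psi^{-1}\Psi$ are then block diagonal. The traces in $\dot V$ involve only the diagonal blocks of \eqref{eq:claw}, so \eqref{eq:energy} is unchanged. In Step~3, we have $z_i^\top x_0/\rho=\rho/m+O(1)$ for each $i$. So the same argument applies with $\Gamma_\phi/m$ in place of $\Gamma_\phi$. \hfill$\square$

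\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:dfalse}:}
(a) Write $e_k=e_{1,k}$ and $\mu=\gamma/\varphi$. Let $\sigma_k=1$ for odd $k$ and $\sigma_k=0$ for even $k$. Let $h_k=j$ if $k=3^j$ with $j\ge1$, and $h_k=0$ otherwise. For $0<a\le1$, prescribe
\[
x_{0,k}=2a\sigma_k,\qquad x_{1,k}=a(h_k+\sigma_k),\qquad e_k=a(h_k-\sigma_k).
\]
All three sequences vanish at even times, and $e_{3^j}=a(j-1)\to\infty$. Put $\hat A_{1,k}=0$ and $\hat B_{1,0}=1$, and define recursively
\[
u_{0,k}=\frac{x_{1,k+1}}{\hat B_{1,k}},\qquad
\hat B_{1,k+1}=\hat B_{1,k}-\mu e_{k+1}u_{0,k},\qquad
\delta_{0,k}=x_{0,k+1}-u_{0,k}.
\]
As long as $\hat B_{1,k}\ne0$, squaring the update gives
\[
\hat B_{1,k+1}^2\ge\hat B_{1,k}^2-2\mu e_{k+1}x_{1,k+1}
=\hat B_{1,k}^2+2\mu a^2(\sigma_{k+1}-h_{k+1}^2).
\]
We have $\sum_{l=1}^k\sigma_l\ge k/2$ and $\sum_{l=1}^kh_l^2=O(\log^3(2+k))$. The latter sum is thus at most $k/4+C$ for an absolute constant $C$. If $4C\mu a^2\le1$, induction shows that the recursion is well defined and that
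\[
\hat B_{1,k}^2\ge\tfrac12(1+\mu a^2k).
\]
Since $x_{1,k+1}=O(a(1+k)^{1/4})$, the estimate used in \eqref{eq:scale} gives $u_{0,k},\delta_{0,k}=O(\sqrt a)$ uniformly in $k$. Choose $a$ so small that $|u_{0,k}|,|\delta_{0,k}|\le\delta^\ast$ and $x_{0,k}^2+u_{0,k}^2\le\varphi$ for all $k$. Then $N_{1,k}=\varphi$.

The equations \eqref{eq:dsys} hold by construction. By \eqref{eq:derr}, the measured residual equals $e_{k+1}$. So the recursion for $\hat B_{1,k}$ is the one in \eqref{eq:dlaw}. Since $e_{k+1}x_{0,k}=0$ for every $k$, that law also keeps $\hat A_{1,k}=0$. The prescribed sequences are therefore the solution.

(b) Here $\eta_{1,k}=[4^k,\ 0]^\top$ and $N_{1,k}=16^k$. Each step of \eqref{eq:dlaw} halves the first entry of $\Xi_{1,k}$. Hence $e_{1,k+1}=\Xi_{1,k}\eta_{1,k}=2^{-k}4^k=2^k$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:d}:}
In both cases $\|\nu_k\|\le r$. Omitting indices, the definition of $q$ gives $q^\top\epsilon=\|q\|(\|q\|+r)$. Thus $q^\top\Xi\eta=q^\top(\epsilon+\nu)\ge\|q\|^2$. Expanding the square in \eqref{eq:dlaw} and using $\|\eta\|^2\le N$, we obtain
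\[
\|\Xi_{i,k+1}\|_F^2\le\|\Xi_{i,k}\|_F^2-\gamma(2-\gamma)\frac{\|q_{i,k}\|^2}{N_{i,k}} .
\]
So $\Xi_{i,k}$ is bounded and $\|q_{i,k}\|^2/N_{i,k}\to0$.

Put $y_k=\|\bar e_k\|_P$. The source state and input are bounded, so \eqref{eq:net} gives $N_{i,k}^{1/2}=O(1+y_k)$. Hence $\|\bar q_k\|=o(1+y_k)$.

Next, $b_{i,k}-q_{i,k}=(\epsilon_{i,k+1}-q_{i,k})+(\nu_k-\delta_{0,k})$. The second bracket vanishes in case~(i), and the first vanishes in case~(ii). The remaining bracket has norm at most $\delta^\ast$. Thus $\|\bar b_k\|\le\bar\delta^\ast+o(1+y_k)$.

Fix $0<\theta<1-\kappa$. By \eqref{eq:derr}, for all large $k$,
\[
y_{k+1}\le(\kappa+\theta)\,y_k+\beta\bar\delta^\ast+\theta .
\]
Therefore $\limsup_k y_k\le(\beta\bar\delta^\ast+\theta)/(1-\kappa-\theta)$. Letting $\theta\to0$ proves \eqref{eq:D}. The remaining signals are bounded by \eqref{eq:net}. \hfill$\square$

\end{document}
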